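# Universal Bayesian Measures without Ergodic Theorems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suzuki's theorem gives a single measure $\nu^n$ such that $\frac1n\log\frac{d\mu^n}{d\nu^n}\to0$ almost surely for every stationary ergodic source $\mu$ whose divergence rate from a reference measure is approximated by quantization. The known proofs rest on Barron's ergodic theorem for densities and on universal coding for finite alphabets. We give a short proof that uses neither of them, and no ergodic or martingale theorem at all. Its one substantial step bounds the probability of a large pointwise redundancy by the mean redundancy. The proof covers the original mixture, and for a mixture of Markov histograms it does not require ergodicity.**

## I. Introduction

Suppose that we must choose among models for data $x^n=(x_1,\dots,x_n)$ whose entries may be discrete, continuous, or neither. The minimum description length and Bayesian criteria replace the unknown law $\mu^n$ by a measure $\nu^n$ of total mass at most one. The replacement is justified if the loss per sample, $\frac1n\log\frac{d\mu^n}{d\nu^n}(x^n)$, tends to zero almost surely.

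Ryabko obtained such measures by mixing over Markov orders for finite alphabets [10], and over histograms for sources with a density [11]. Suzuki [12, Theorem 1] extended the latter result to any $\sigma$-finite reference measure, and later gave a proof for i.i.d. sources by the law of large numbers [13]. Dębowski [4] showed that the approximation hypothesis is automatic when the reference measure is finite and the partitions generate the $\sigma$-field.

For stationary ergodic sources, the argument in [4] is the simplest that we know. Like that of [12], it is brief because it quotes Barron's generalized Shannon-McMillan-Breiman theorem [2] and the existence of universal codes. Even the sandwich proof of Barron's theorem by Algoet and Cover [1] needs Birkhoff's theorem, martingale convergence, and a conditional density given the infinite past.

This paper removes all of these ingredients. We never show that $\frac1n\log$ of a density converges. Instead, we observe that if the true density often beats a Markov model on some block, then a mixture that switches to the true density on such blocks beats the model on average. Since nothing beats the true density on average, the model must then have a large mean redundancy. Markov models with a small mean redundancy exist by the definition of the divergence rate.

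The devices used here have a history. Greedy selection of blocks comes from the proofs of the ergodic theorem by Kamae [6] and by Katznelson and Weiss [7]. Covering arguments were applied to entropy by Ornstein and Weiss [9] and to coding converses by Kieffer [8]; these are the closest ancestors of our argument (see also [14]). Switching mixtures are familiar in compression [15]. Mixing rational Markov models is folklore, and appears for a finite alphabet in [16]. Our contribution is to combine these devices into a direct comparison of pointwise and mean redundancy (Proposition 2), which needs no typical sets and no counting of coverings.

Section II fixes the notation and proves two elementary bounds. Section III constructs the measure, states the theorem, and explains its scope. Section IV concludes, and the Appendix contains the proof.

## II. Sources and Divergence

### A. Sources

Let $\eta$ be a $\sigma$-finite measure on a measurable space $\mathcal X$, and $\eta^n$ its $n$-fold product. Let $X_1,X_2,\dots$ be a source whose laws $\mu^n\ll\eta^n$ have finite-valued densities $f(x^n)$. We write $x_i^j=(x_i,\dots,x_j)$ and use one letter for the densities of all lengths, with value one on the empty word. Logarithms are natural.

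We call a measurable $u\ge0$ a *subdensity* if $\int u(x^n)\,d\eta^n\le1$ for each $n$. The following facts are known as the inequalities of Gibbs and Barron [3]. They do not require stationarity.

*Proposition 1:* For every subdensity $u$,

$$E\log\frac{f(X^n)}{u(X^n)}\ge0, \tag{1}$$

$$\liminf_{n\to\infty}\frac1n\log\frac{f(X^n)}{u(X^n)}\ge0\quad\text{a.s.} \tag{2}$$

*Proof:* The ratio $r_n=u(X^n)/f(X^n)$ has mean at most one. Thus $-\log r_n\ge1-r_n$ gives (1). Also, $\sum_n r_n/n^2$ has a finite mean, so $r_n=O(n^2)$ almost surely, which gives (2). □

### B. Kullback-Leibler Divergence

Let the source be stationary. As in [12], its divergence rate is

$$D(\mu\|\eta):=\lim_{n\to\infty}d_n,\qquad d_n:=E\log\frac{f(X^n)}{f(X^{n-1})}.$$

Suppose that this rate is finite and that $X_1$ lies almost surely in a set $S$ with $\eta(S)<\infty$. Then

$$E\log f(X^n)=d_1+\dots+d_n\le nD(\mu\|\eta), \tag{3}$$

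and all terms are finite. Indeed, (1) with $u(x_1)=1_S(x_1)/\eta(S)$ gives $d_1\ge-\log\eta(S)$. With $u(x^{n+1})=f(x^n)f(x_2^{n+1})/f(x_2^n)$, taken to be zero where the denominator vanishes, it gives $d_{n+1}\ge d_n$.

### C. Quantization

Let $A_0,A_1,\dots$ be finite measurable partitions of $\mathcal X$, and $s_k(x)$ the cell of $A_k$ containing $x$. Let $B_k$ be the set of cells $a\in A_k$ with $0<\eta(a)<\infty$, and $S_k$ their union. When $k$ is fixed, we write $y_i=s_k(x_i)$ and $Y_i=s_k(X_i)$, and denote the law of $\{Y_i\}$ by $P_k$.

The quantized source $\mu_k$ has density $P_k(y^n)/\prod_{i=1}^n\eta(y_i)$. This is a probability density exactly when $X_1\in S_k$ almost surely, and then

$$D(\mu_k\|\eta)=\lim_{m\to\infty}E\log\frac{P_k(Y_{m+1}\mid Y^m)}{\eta(Y_{m+1})}. \tag{4}$$

The hypothesis of [12] is

$$D(\mu_k\|\eta)\to D(\mu\|\eta)\qquad(k\to\infty). \tag{5}$$

We read it as convergence of real numbers: the left side is defined for large $k$, and the limit is finite. Section III-C shows that the theorem would be false if infinite limits or infinite partitions were admitted.

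## III. Universal Measures for General Sources

### A. Markov Histograms

Choose a level $k$ with $B_k\neq\emptyset$, an order $m\ge0$, and positive rational transition probabilities $\theta(b\mid a^m)$ on the alphabet $B_k$. They define the *Markov histogram*

$$q(x^n):=\prod_{i=1}^n\frac{\theta(y_i\mid y_{i-m}^{i-1})}{\eta(y_i)},\qquad x^n\in S_k^n, \tag{6}$$

where $y_i$ is one fixed cell of $B_k$ for $i\le0$. We set $q=0$ outside $S_k^n$.

Each factor in (6) is a probability density in $x_i$ on $S_k$. Moreover, with $C:=(\min\theta)^{-m}$,

$$q(x^{i+l})\le C\,q(x^i)\,q(x_{i+1}^{i+l}), \tag{7}$$

because restarting the product after time $i$ changes at most $m$ values of $\theta$.

There are countably many Markov histograms. Give them weights $\pi(q)>0$ with sum at most one, and put

$$g:=\sum_q\pi(q)\,q. \tag{8}$$

The mixture used in [12] is instead

$$g(x^n):=\sum_k\omega_k\frac{Q_k(s_k(x_1),\dots,s_k(x_n))}{\prod_{i=1}^n\eta(s_k(x_i))}, \tag{9}$$

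where $\omega_k>0$, $\sum_k\omega_k=1$, and the $k$th term is zero outside $S_k^n$. Here $Q_k$ is any universal assignment on $A_k$. That is, it has mass at most one for each $n$, and $\frac1n\log\frac{P(Y^n)}{Q_k(Y^n)}\to0$ almost surely under every stationary ergodic law $P$ on that alphabet.

Both (8) and (9) are subdensities, and neither depends on the source.

### B. Universality

*Theorem 1:* Let $d\nu^n=g\,d\eta^n$ with $g$ as in (8). Then $\nu^n(\mathcal X^n)\le1$, and for every stationary source satisfying $\mu^n\ll\eta^n$ and (5), we have $\mu^n\ll\nu^n$ and

$$\frac1n\log\frac{d\mu^n}{d\nu^n}(X^n)\to0\quad\text{a.s.} \tag{10}$$

If the source is also ergodic, the same holds for $g$ as in (9).

The proof is in the Appendix.

*Remark 1:* The first assertion contains Theorem 1 of [12]. It requires neither ergodicity nor nested partitions.

*Example 1:* Let $\mathcal X$ be finite, $\eta$ the counting measure, and each $A_k$ the partition into points. Then $\mu_k=\mu$, and $d_n$ increases to a limit in $[-\log|\mathcal X|,0]$. Thus (5) holds for every stationary source, and the existence of the $Q_k$ in (9) follows from the first assertion.

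### C. Why the Limit Must Be Finite

The next example is not used in the proof. It is in the spirit of the impossibility result for countable alphabets in [5].

*Example 2:* Let $\mathcal X=(0,1)$, with Lebesgue measure $\eta$ and the dyadic partitions. For $j\ge1$, cut $I_j=[2^{-j},2^{1-j})$ into $N_j=2^{8^j}$ equal half-open intervals, and select one of them, $J_j$. Let $\mu$ be i.i.d. with marginal density $f_J=\sum_jN_j1_{J_j}$.

For large $k$, the interval $J_j$ contributes $4^j\log2$ to $D(\mu_k\|\eta)$, and its complement contributes at least $-1/e$. Hence $D(\mu_k\|\eta)\to\infty=D(\mu\|\eta)$.

Let $\nu^n$ be any measures of mass at most one, and $g$ the densities of their absolutely continuous parts. Select the $J_j$ independently and uniformly, and let $\bar f(x^n)$ be the average of $f_J(x^n)$ over this selection. Under the joint law of $J$ and the source, $X^n$ has density $\bar f$, and

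$$\frac{f_J(X^n)}{\bar f(X^n)}=\prod_{j:\ X^n\text{ visits }I_j}N_j .$$

The interval $I_j$ is missed up to time $4^j$ with probability at most $\exp(-2^j)$. So almost surely it is visited by that time for all large $j$. Applying (2) to $\bar f$ and $g$, we obtain along $n=4^j$

$$\frac1n\log\frac{f_J(X^n)}{g(X^n)}\ge2^j\log2-o(1)\to\infty\quad\text{a.s.}$$

By Fubini's theorem, (10) fails for some fixed $J$. In particular, the unconditional version stated in [13, Theorem 2] needs a further hypothesis.

*Remark 2:* Since (10) does not involve $\eta$, the same sources exclude two other readings of (5).

- If $\eta$ has Lebesgue density $N_j^2$ on $I_j$, then $D(\mu\|\eta)=-\infty$. So we cannot admit this limit by setting $D(\mu_k\|\eta)=-\infty$ when a cell of infinite measure has positive probability.
- If $\eta$ has density $N_j$ on $I_j$, and $A_k$ for $k\ge1$ is the countable partition into all the small intervals, then $D(\mu_k\|\eta)=D(\mu\|\eta)=0$. So we cannot admit countable partitions.

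## IV. Concluding Remarks

We have proved the theorem of [12], including universality of its original mixture, from three ingredients:

- the elementary bounds of Proposition 1;
- approximation of a finite transition table by a rational one;
- one switching mixture, evaluated along a greedy parsing.

For ergodic sources, Proposition 2 below also follows from Barron's theorem. The saving comes from proving only this inequality, and proving it directly. Its proof needs only the expected number of positions at which a favorable block starts. Stationarity alone determines that number, so no ergodic theorem is required.

## Appendix: Proof of Theorem 1

*Proof:* By (5), $X_1\in S_k$ almost surely for some $k$, so (3) applies. Let $g$ be as in (8). It is positive on $S_k^n$, so $\mu^n\ll\nu^n$ and $d\mu^n/d\nu^n=f/g$. By (2), it suffices to show that

$$Z:=\limsup_{n\to\infty}\frac1n\log\frac{f(X^n)}{g(X^n)}\le0\quad\text{a.s.}$$

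Write $D=D(\mu\|\eta)$ and fix $\delta>0$. By (5), choose $k$ and then $m$ so that the expectation in (4) exceeds $D-\delta$. Choose positive rational transition probabilities with $\theta(b\mid a^m)\ge e^{-\delta}P_k(b\mid a^m)$ whenever $P_k(a^m)>0$, and let $q$ be the resulting Markov histogram.

By stationarity, the logarithm of each factor of (6) with $i>m$ has mean at least $D-2\delta$. The logarithms of the first $m$ factors are bounded. Together with (3), this gives

$$E\log\frac{f(X^n)}{q(X^n)}\le2\delta n+O(1).$$

Since $g\ge\pi(q)q$, we have

$$Z\le\limsup_{n\to\infty}\frac1n\log\frac{f(X^n)}{q(X^n)}\quad\text{a.s.} \tag{11}$$

Proposition 2 below now yields $\Pr(Z>c)\le2\delta/c$ for every $c>0$. Letting $\delta\to0$ and then $c\to0$ proves the first assertion.

The mixture (9) is almost surely positive at every $X^n$ if each $Q_k$ is positive, which is the usual convention for a code and which we adopt. So only (11) needs checking. Let $\Theta(y^n)$ be the product of the numerators in (6). Then

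$$\frac{q(X^n)}{g(X^n)}\le\frac1{\omega_k}\cdot\frac{\Theta(Y^n)}{P_k(Y^n)}\cdot\frac{P_k(Y^n)}{Q_k(Y^n)}.$$

Almost surely, the last two factors are at most $e^{o(n)}$: the first by (2) for $\{Y_i\}$ with the counting measure, and the second by universality of $Q_k$. Hence (11) holds again. □

*Proposition 2:* Let the source be stationary, and let $q$ be a Markov histogram of a level $k$ for which $X_1\in S_k$ almost surely. Then, for every $c>0$,

$$c\,\Pr\left(\limsup_{n\to\infty}\frac1n\log\frac{f(X^n)}{q(X^n)}>c\right)\le\liminf_{n\to\infty}\frac1nE\log\frac{f(X^n)}{q(X^n)}. \tag{12}$$

*Proof:* Fix $0<\varepsilon<1$ and put $w_l=\varepsilon/(l(l+1))$, so that $\sum_{l\ge1}w_l=\varepsilon$. Let $u$ equal one on the empty word, vanish outside $S_k^n$, and satisfy on $S_k^n$

$$u(x^n)=(1-\varepsilon)\,u(x^{n-1})\frac{q(x^n)}{q(x^{n-1})}+\sum_{l=1}^nw_l\,u(x^{n-l})\,f(x_{n-l+1}^n). \tag{13}$$

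Thus $u$ either takes one symbol from $q$ or a fresh block from $f$. By induction its integral is at most $(1-\varepsilon)+\varepsilon$, so it is a subdensity.

Call a block $z$ of length $l\ge1$ *good* if $w_lf(z)\ge Ce^{cl}q(z)$. Put $R_i=u(X^i)/q(X^i)$, so that $R_0=1$. Keeping a single term of (13), and using (7) in the second case, we get

$$R_{i+1}\ge(1-\varepsilon)R_i\ \text{ always},\qquad R_{i+l}\ge e^{cl}R_i\ \text{ if }X_{i+1}^{i+l}\text{ is good}. \tag{14}$$

Fix $n$. Mark each $i\in\{0,\dots,n-1\}$ such that $X_{i+1}^{i+l}$ is good for some $l\le n-i$, and let $M_n$ be the number of marks. Walk from $0$ to $n$ as follows. From a marked $i$, jump to $i+l$ for the least such $l$. From an unmarked $i$, step to $i+1$. Every mark lies in the interval $[i,i+l)$ of some jump, so the jumps have total length at least $M_n$. By (14),

$$\log R_n\ge cM_n+n\log(1-\varepsilon).$$

Let $p_j$ be the probability that $X^l$ is good for some $l\le j$. By stationarity, $i$ is marked with probability $p_{n-i}$. Therefore (1) gives

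$$\frac1nE\log\frac{f(X^n)}{q(X^n)}\ge\frac1nE\log R_n\ge c\,\frac{p_1+\dots+p_n}{n}+\log(1-\varepsilon).$$

The $p_j$ increase to the probability that some $X^l$ is good. This is at least the probability in (12), because $\frac1l\log(w_l/C)\to0$. Let $n\to\infty$ and then $\varepsilon\to0$. □
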